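\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\title{Stable Memory Allocation with a Constant Lipschitz Factor:\\ Optimal Capacity and Neural Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A stable memory allocator (SMA) maps activity patterns on $n$ neurons to patterns with about $r$ active neurons, keeping close inputs close and distant inputs apart. Mou, Wang and Wang realized an SMA by a three-layer random network with divisive inhibition. For $r=\Theta(n)$ their Lipschitz factor exceeds $\sqrt n$, and they asked whether a neural SMA can have a constant one.

We construct a three-layer network of such neurons, $n$ per layer, with constant Lipschitz factor and capacity $e^{\Omega(r)}$. When $r/n$ is small, the factor is $2$ for all pairs of inputs, the fan-in is of order $n/r$, and the capacity at output separation $br$ is $\exp\{(\frac12-\frac b4)\,r\ln\frac nr-O(r)\}$. We prove that no allocator, neural or not, has a better leading term. A second network keeps the connection probability $n^{-\gamma}$ of the earlier construction. For $r=\Theta(n)$ and polynomial capacity its factor is $O(\log n)$, and it becomes constant if the hidden layer is widened by a logarithmic factor. Both networks have correlated wiring. This is necessary: for $r=\Theta(n)$, a network of any depth whose output neurons are drawn independently from one distribution cannot have a constant factor.
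\end{abstract}

\section{Introduction}
A brain that stores a new item must first choose the neurons that will stand for it. In Valiant's neuroidal model \cite{circuits}, items are built from earlier items, so errors in the number of chosen neurons can accumulate. Valiant \cite{hippo} proposed that the hippocampus prevents this by acting as a stable memory allocator. Such a device should activate a nearly fixed number of neurons (stability), tolerate noise in its input (continuity), and keep different inputs distinguishable (orthogonality). He gave shallow random circuits for the task and studied how they change distances in expectation.

Mou, Wang and Wang \cite{mww} required the three properties to hold with high probability for a whole set of items, and called the permitted size of this set the capacity. Their neural realization \cite[Theorem 5]{mww} has three layers, divisive inhibition, and independent connections of probability $2n^{-\gamma}$, where $0<\gamma<1$. Its Lipschitz factor is of order $rn^{-(1+\gamma)/4}\log^2n$. When $r$ is linear in $n$, this bound allows one wrong input bit to change more than $\sqrt n$ output bits. They left open whether a neural allocator can have a constant factor, and suggested that their bounds on capacity could be tightened.

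We know of no later work that lowers this factor. Random projection followed by a winner-take-all step has been studied as a similarity-preserving code \cite{fly,pv}, and Hitron, Lynch, Musco and Parter \cite{hlmp} gave spiking networks for sketching and clustering. Raju \cite{raju} recently used Valiant's requirements to interpret hippocampal data. Our constructions borrow several known devices. The first quantizes a random projection on a randomly shifted grid \cite{datar}, keeps one bit of the cell index \cite{boufounos}, computes that bit by a telescoping sum of threshold gates \cite{hajnal}, and activates one neuron per cluster \cite{gripon}. The second decodes a random threshold layer with its transpose. Arora, Bhaskara, Ge and Ma \cite{arora} analysed this decoder for sparse inputs, and the underlying correlation estimate is standard in one-bit compressed sensing \cite{plan}.

In this paper we answer the question of \cite{mww}. Section 2 recalls the formulation. Section 3 proves two limits: independent wiring rules out a constant factor when $r=n^{1-o(1)}$ (Theorem~\ref{independent}), and the capacity of every allocator obeys a birthday bound (Theorem~\ref{upper}). Section 4 contains our main result, a network with constant factor whose capacity meets that bound for sparse outputs (Theorem~\ref{columnar} and Corollary~\ref{main}). Bounded depth and degree would trivially give a factor that depends on the degree. Here the factor is $2$ even when the fan-in $n/r$ is polynomial in $n$. The same section treats linear $r$ together with polynomial fan-in (Theorem~\ref{mirrored} and Corollary~\ref{dense}). Proofs are in the Appendix.

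\section{Formulation of SMA}
This section fixes the definitions, which are those of \cite{mww}, and records the result to be improved.

\subsection{Mathematical formulation}
We identify $x\in\{0,1\}^n$ with its support, and write $|x|$ for its weight and $d_H$ for Hamming distance. The numbers $a,\kappa\in(0,1)$ and $b\in(0,2)$ are fixed, and $\rho=\min(a,\kappa)$. The parameters $r,\delta,\mu,K$ may depend on $n$. Throughout, $r\le n/2$ is an integer that tends to infinity.

\begin{definition}
A random map $h:\{0,1\}^n\to\{0,1\}^n$, given for each $n$, is an SMA with parameters $\delta,\mu,\kappa,a,b,r$ and capacity $K$ if the following hold with probability $1-o(1)$, uniformly over all sets $S$ of at most $K$ vectors of weight greater than $\kappa n$.
\begin{itemize}
\item Stability: $\big||h(x)|-r\big|\le\delta r$ for all $x\in S$.
\item Continuity: $d_H(h(x),h(y))\le\mu\,d_H(x,y)$ for all $x\in S$ and all $y\in\{0,1\}^n$.
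\item Orthogonality: $d_H(h(x),h(y))>br$ for all $x,y\in S$ with $d_H(x,y)>an$.
\end{itemize}
We call $\mu$ the Lipschitz factor.
\end{definition}
In the notation of \cite{mww}, $A_n=an$ and $B_n=br$. We use a closed interval for stability, so that $\delta=0$ gives their strong SMA. A set $S$ is \emph{admissible} if its members have weight greater than $\kappa n$ and pairwise distances greater than $an$. Our impossibility results use only admissible sets.

\subsection{Relating error probability to capacity}
Suppose that stability and continuity fail at each fixed item with probability at most $\varepsilon_1$, and that orthogonality fails at each fixed pair with probability at most $\varepsilon_2$. A union bound, as in \cite[Theorem 1]{mww}, gives capacity $K$ whenever
\begin{equation}\label{union}
K\varepsilon_1+K^2\varepsilon_2\to0.
\end{equation}
We often use the following Chernoff bound. If $X$ is hypergeometric or a sum of independent indicators, and $\E X\ge\xi$, then
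\begin{equation}\label{chernoff}
\Pr\{X\le\xi/2\}\le e^{-\xi/8}.
\end{equation}
The hypergeometric case follows from the binomial one by \cite[Theorem 4]{hoeffding}.

\subsection{The known neural allocator}
A neuron with \emph{divisive inhibition} has excitatory and inhibitory synapses, all of unit strength, and a threshold $C\in(0,1)$. If $e_+$ excitatory and $e_-$ inhibitory inputs are active, it fires exactly when $e_+>C(e_++e_-)$. For $C=\frac12$ the rule is $e_+>e_-$. We describe synapses by weights $+1$ and $-1$, and an absent synapse by weight $0$.

The network of \cite{mww} has three layers of $n$ neurons. All weights between consecutive layers are independent, and take each of the values $\pm1$ with probability $p=n^{-\gamma}$. Theorem 5 of that paper states stability, orthogonality with some $b=b(a)$, and, for each fixed pair $x,y$, a tail bound for the event
\[
d_H(h(x),h(y))\ge t\mu_n\sqrt{d_H(x,y)},\qquad t\ge1,\qquad \mu_n=\Theta\big(rn^{-(1+\gamma)/4}\log^2n\big).
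\]
The authors deduce a capacity exponential in a power of $n$.

\section{Theoretical analysis}
We first show which feature of that network must change, and then how much capacity one can hope for.

\subsection{Lower bound of the Lipschitz factor}
Say that $h$ has an \emph{independent output layer} if $h=(f_1\circ g,\dots,f_n\circ g)$, where $g$ is an arbitrary random map and $f_1,\dots,f_n$ are i.i.d.\ random Boolean functions independent of $g$. The map $g$ stands for any number of earlier layers.

\begin{theorem}\label{independent}
Let $a,\kappa<\frac12$ and $\delta\le\frac12$. Suppose that an SMA with an independent output layer has capacity at least $n$. Then the following hold for large $n$.
\begin{enumerate}
\item[(i)] The integer $k=\lfloor\mu\rfloor+1$ satisfies $k\ln\frac{30kn}{br}>\ln n$. Hence $\mu\to\infty$ if $r=n^{1-o(1)}$, and $\mu\ge(1-o(1))\frac{\ln n}{\ln\ln n}$ if $r=\Theta(n)$.
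\item[(ii)] Suppose also that $g$ takes values in $\{0,1\}^n$, and that each $f_j$ is a neuron with threshold $C\ge\frac12$ whose weights are independent and take each of the values $\pm1$ with probability $p$. Then
\[
\mu\ge\frac1{42}\cdot\frac rn\sqrt{pn}.
\]
\end{enumerate}
\end{theorem}
Thus for linear $r$, no choice of depth, thresholds or connection probability gives the wiring scheme of \cite{mww} a constant factor. The proof follows a path across the cube and shows that many output neurons must switch at the same step.

\subsection{Upper bound of capacity}
\begin{theorem}\label{upper}
For $a,\kappa<\frac12$ there is $\alpha_1=\alpha_1(a,\kappa)>0$ such that every SMA with $r\le\alpha_1n$ and $\delta\le1$ satisfies, for large $n$,
\[
K\le2\,(en/k)^{k/2},\qquad\text{where } k=\lceil(1+\delta-b/2)\,r\rceil .
\]
In particular, if $r\ge\ln n$ and $\delta=O(1/\ln(n/r))$, then
\begin{equation}\label{rate}
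\ln K\le\Big(\frac12-\frac b4\Big)r\ln\frac nr+O(r).
\end{equation}
\end{theorem}
The sphere-packing bound of \cite[Theorem 3]{mww} has the coefficient $1-\frac b4$ in place of $\frac12-\frac b4$. That bound also covers maps chosen after the items are seen. We gain by using the fact that an SMA is drawn without seeing them.

\section{Feedforward neural networks for SMA}
We give two networks. The \emph{columnar network} has constant factor and, for sparse outputs, optimal capacity. The \emph{mirrored network} handles dense outputs together with polynomial fan-in.

\subsection{Biological assumptions}
As in \cite{mww}, both networks have three layers, connections only between consecutive layers, unmodifiable unit synapses, and divisive inhibition. They use no bias inputs and no winner-take-all primitive. We depart from \cite{mww} in two ways. Synapses may be correlated, which Theorem~\ref{independent} forces, and neurons of one layer may have different thresholds. Neurons that a construction does not use are left unconnected.

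\subsection{Description of the networks}
\paragraph{The columnar network.} Choose an integer $1\le\lambda\le r$ and put
\[
q=\lfloor n/r\rfloor,\quad D=\lambda q,\quad L=\lfloor\log_2q\rfloor,\quad M=\lfloor q/L\rfloor-1,\quad \Delta=1/\sqrt{MD}.
\]
Then $n/2\le rq\le n$. Since $q/L\ge2$, we also have $M\ge1$ and $M\ge q/(3L)$.

Order the inputs uniformly at random and cut off $N=\lfloor r/\lambda\rfloor$ disjoint \emph{windows} of $D$ inputs each. The other two layers are divided into $r$ \emph{columns}. The columns are attached to the windows in a fixed way, at most $G=\lceil r/N\rceil$ to each. Note that $G\le2\lambda$, and $G=1$ if $\lambda=1$.

The hidden part of a column with window $I$ consists of $L$ \emph{ladders}. Each ladder independently draws uniform signs $\sigma\in\{\pm1\}^I$, a uniform shift $U\in(0,1)$, and a uniform colouring $\chi:\{0,\dots,M\}\to\{0,1\}$. It has $M+1$ neurons. Neuron $0$ has weight $+1$ from every input in $I$ and threshold $\frac12$. Neuron $t\in\{1,\dots,M\}$ has weights $\sigma$ and threshold
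\[
C_t=\tfrac12+(t-U-M/2)\Delta .
\]
These thresholds lie in $(0,1)$ because $M\Delta\le1$. The \emph{level} of the ladder is the number of firing neurons among $1,\dots,M$.

The column has one output neuron, with threshold $\frac12$, for each address $j\in\{0,1\}^L$. Let $\chi_\ell$ be the colouring of ladder $\ell$, and put $c_\ell(t)=\one[\chi_\ell(t)=j_\ell]$. The weight to output $j$ from neuron $t$ of ladder $\ell$ is
\[
c_\ell(t)-c_\ell(t-1)\quad\text{if }t\ge1,\qquad\qquad c_\ell(0)-\one[\ell>1]\quad\text{if }t=0 .
\]
All these weights lie in $\{0,\pm1\}$. A column uses at most $q$ neurons in each layer, so $n$ neurons per layer suffice. Hidden neurons have fan-in $D$. Output neurons have expected fan-in at least $LM/2\ge q/6$.

\paragraph{The mirrored network.} The parameters are the number $m$ of hidden neurons, an integer $s\le r$, and a probability $p$ with $1/s\le p\le\frac12$. Put $T=m/s$ and $\theta=1/(10\sqrt{ps})$. Choose a uniformly random set $I$ of $s$ inputs. For $j\le m$ and $i\in I$, draw independent weights $w_{ji}$ that take each of the values $\pm1$ with probability $p$ and are $0$ otherwise. Hidden neuron $j$ has these weights and threshold $\frac12$, so its state is $g_j(x)=\one[\sum_{i\in I}w_{ji}x_i>0]$.

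The output layer has $r$ pairs of neurons, and each $i\in I$ owns $\lfloor r/s\rfloor$ or $\lceil r/s\rceil$ pairs. In a pair owned by $i$, the first neuron has weights $(w_{ji})_j$ and threshold $\frac{1+\theta}2$. The second has weights $(-w_{ji})_j$ and threshold $\frac{1-\theta}2$. With
\[
V_i(x)=\sum_{j=1}^m\big(w_{ji}-\theta|w_{ji}|\big)g_j(x),
\]
the first fires exactly when $V_i(x)>0$ and the second exactly when $V_i(x)<0$. We say that $i$ is \emph{misread} at $x$ if $(1-2x_i)V_i(x)\ge0$. If $i$ is not misread, its pairs display $(x_i,1-x_i)$.

\subsection{Proof of SMA functionality}
Three lemmas describe the columnar network. The first shows that a column elects a single neuron.

\begin{lemma}\label{winner}
If $x$ misses the window of a column, no output of that column fires. Otherwise exactly one fires, the one with address $(\chi_1(t_1),\dots,\chi_L(t_L))$, where $t_\ell$ is the level of ladder $\ell$.
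\end{lemma}

The second shows that most windows receive a fair share of any large set.

\begin{lemma}\label{windows}
Let $Z$ be a set of at least $\zeta n$ inputs, let $0<\varepsilon\le1$, and let $D\ge64/(\zeta\varepsilon)$. With probability at least $1-e^{-\zeta\varepsilon n/64}$, fewer than $\varepsilon r$ columns have a window $I$ with $|I\cap Z|<\zeta D/2$.
\end{lemma}

Call a column \emph{good} for $x,y$ if both vectors meet its window and they differ in at least $aD/2$ positions there. A good column \emph{separates} $x$ and $y$ if it elects different neurons for them.

\begin{lemma}\label{separate}
Given the windows, the good columns separate $x$ and $y$ independently. For each of them:
\begin{enumerate}
\item[(i)] it fails to separate with probability at most $\frac2q\exp(8L/\sqrt{aM})$;
\item[(ii)] if $D\ge(256/a)^2$, it separates with probability at least $2^{-16}a^{3/2}$.
\end{enumerate}
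\end{lemma}

Together they give our main theorem.

\begin{theorem}\label{columnar}
Every realization $h$ of the columnar network satisfies
\[
|h(x)|\le r\quad\text{and}\quad d_H(h(x),h(y))\le2G\,d_H(x,y)\qquad\text{for all }x,y\in\{0,1\}^n .
\]
Moreover, there is $q_0=q_0(a,\kappa)$ such that the following hold whenever $|x|,|y|>\kappa n$.
\begin{enumerate}
\item[(i)] If $0<\delta\le1$ and $D\ge64/(\kappa\delta)$, then $\Pr\{|h(x)|\le(1-\delta)r\}\le e^{-\kappa\delta n/64}$.
\item[(ii)] If $d_H(x,y)>an$ and $D\ge(256/\rho)^2$, then with $b_0=2^{-17}a^{3/2}$,
\[
\Pr\{d_H(h(x),h(y))\le b_0r\}\le3e^{-\rho n/384}+e^{-b_0r/8}.
\]
\item[(iii)] If $d_H(x,y)>an$ and $q\ge q_0$, then for every $b\in(0,2)$,
\[
\Pr\{d_H(h(x),h(y))\le br\}\le e^{5r}q^{-(1-b/2)r}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{main}
\begin{enumerate}
\item[(a)] For all fixed $a,\kappa,\delta\in(0,1)$ there is a constant $\lambda$ for which the columnar network is an SMA with $\mu=4\lambda$, $b=b_0$ and capacity $e^{\Omega(r)}$.
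\item[(b)] If $q\ge q_0$ and $\lambda=1$, then for every $b\in(0,2)$ it is an SMA with
\[
\mu=2,\qquad\delta=\frac{64\ln q}{\kappa q},\qquad K=\big\lfloor e^{-3r}q^{(1/2-b/4)r}\big\rfloor .
\]
\end{enumerate}
\end{corollary}
Part (a) answers the question of \cite{mww}, with capacity $e^{\Omega(n)}$ when $r=\Theta(n)$. In part (b), the separation $br$ may be taken arbitrarily close to the maximum $2r$. The capacity matches \eqref{rate} up to $O(r)$ in the exponent, so its leading term is optimal as $r/n\to0$. The same leading term was obtained in \cite[Theorem 4]{mww} by a map that is not neural and is chosen with knowledge of the items. For $r=\lceil n^\gamma\rceil$, part (b) has fan-in of order $n^{1-\gamma}$ in both layers, as in \cite{mww}.

For linear $r$, the fan-in in Corollary~\ref{main} is a constant. To keep it polynomial we use the mirrored network, whose analysis rests on one estimate.

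\begin{lemma}\label{decode}
Fix $I$, a vector $y$ with $2p|y\cap I|\ge1$, and a set $F\subseteq I$. The probability that all of $F$ is misread at $y$ is at most $\exp(-T|F|/25000)$.
\end{lemma}

\begin{theorem}\label{mirrored}
Suppose that $s\to\infty$, $ps\ge2/\kappa$ and $T\ge10^5\ln n$, and let $k$ be an integer with $1\le k\le as/8$. Then the mirrored network is an SMA with
\[
\mu=\frac{8k}\kappa\Big\lceil\frac rs\Big\rceil,\qquad\delta=\frac{2(k-1)}s,\qquad b=\frac a4,\qquad K=\big\lfloor\exp\big(10^{-5}\min(Tk,\rho s)\big)\big\rfloor .
\]
\end{theorem}

\begin{corollary}\label{dense}
Let $p=n^{-\gamma}$ with $0<\gamma<1$. There is $c=c(a,\kappa)>0$ such that the mirrored network achieves each of the following with $b=a/4$.
\begin{enumerate}
\item[(a)] For $r=\Theta(n)$ and $n$ hidden neurons: any capacity $K\le e^{cn/\ln n}$, with $\mu=O(\log(Kn))$ and $\delta=o(1)$.
\item[(b)] For $r=\Theta(n)$ and $O(n\log(Kn))$ hidden neurons: any capacity $K\le e^{cr}$, with $\mu=8/\kappa$ and $\delta=0$.
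\item[(c)] For $2n^\gamma/\kappa\le r\le n/(10^5\ln n)$ and $n$ hidden neurons: capacity $\lfloor e^{c\min(r,\,n/r)}\rfloor$, with $\mu=8/\kappa$ and $\delta=0$.
\end{enumerate}
\end{corollary}
Part (a) has the layer sizes, output density and value of $p$ used in \cite{mww}. The factor there is at least of order $n^{(3-\gamma)/4}\log^2n$ at every capacity. Here it is $O(\log n)$ at polynomial capacity, and $O(n^\varepsilon)$ at capacity $\exp(n^\varepsilon)$ for every $\varepsilon\in(0,1)$.

\section{Conclusion and open questions}
Three layers of neurons with divisive inhibition can allocate memory with a constant Lipschitz factor. For sparse outputs they do so with factor $2$ and with the best possible leading term in the exponent of the capacity. For linear $r$, an independent output layer cannot give a constant factor.

One combination is not settled. If we demand at once three layers of $n$ neurons, linear $r$, and polynomially many synapses of each sign per neuron, we obtain $O(\log n)$, and we do not know whether the logarithm is needed. Our results are also asymptotic: the constants are large, and we make no claim about networks of biological size. Finally, it would be useful to know whether a local rule of growth or plasticity can produce the correlations that our networks use.

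\section*{Appendix}

\subsection*{Proof of Theorem~\ref{independent}}
\begin{proof}
\textbf{A path on which $h$ behaves well.} Call $x$ \emph{regular} for $h$ if $|h(x)|\ge r/2$ and $d_H(h(x),h(y))\le\mu\,d_H(x,y)$ for all $y$. Let $\omega=\omega(h)$ be the fraction of the cube that is not regular. Since $a,\kappa<\frac12$, a sample of $n$ independent uniform points is admissible with probability $1-o(1)$. The capacity assumption therefore gives $\E(1-\omega)^n\to1$.

Let $x^0$ be uniform and independent of $h$, and let $x^t$ be $x^0$ with its first $t$ bits flipped. Each $x^t$ is uniform. Given $h$, the probability that one of $x^0,\dots,x^n$ is not regular is at most
\[
\min\{1,(n+1)\omega\}\le4\big(1-(1-\omega)^n\big),
\]
whose expectation tends to $0$. The set $\{x^0,x^n\}$ is admissible with probability $1-o(1)$. Hence the event
\[
\mathcal E=\{\text{all }x^t\text{ are regular, and }d_H(h(x^0),h(x^n))>br\}
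\]
has probability $1-o(1)$. For large $n$, fix the path and the map $g$ so that $\mathcal E$ has probability at least $0.9$ over $f_1,\dots,f_n$.

\textbf{Part (i).} This is the usual maximum-load argument for balls in bins; see \cite{raab}. Put output neuron $j$ in bin $t$ if its state first changes at step $t$ of the path. The neurons are placed independently, each in bin $t$ with some probability $\pi_t$. On $\mathcal E$, more than $br$ neurons are placed and every bin holds fewer than $k$. By Markov's inequality, $n\sum_t\pi_t\ge br/2$.

Extend $f_1,f_2,\dots$ to an infinite i.i.d.\ sequence, and keep an initial segment whose length is an independent Poisson variable of mean $n/2$. This length is at most $n$ with probability $1-o(1)$. So all loads are below $k$ with probability at least $0.8$. The loads are now independent Poisson variables, with means $\xi_t=n\pi_t/2$ and $\sum_t\xi_t\ge br/4$.

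If some $\xi_t\ge2k$, its load is below $k$ with probability at most $e^{-\xi_t/8}\le e^{-1/4}<0.8$, by the Poisson limit of \eqref{chernoff}. Hence all $\xi_t<2k$, and bin $t$ has load exactly $k$ with probability at least $(\xi_t/(e^2k))^k$. By independence and convexity,
\[
0.8\le\exp\Big\{-\sum_{t=1}^n\Big(\frac{\xi_t}{e^2k}\Big)^k\Big\}\le\exp\Big\{-n\Big(\frac{br}{30kn}\Big)^k\Big\}.
\]
Thus $n\,(br/(30kn))^k<1$, which is the claim.

\textbf{Part (ii).} On $\mathcal E$ the map $h$ is not constant along the path. So $\mu\ge1$, and two consecutive points have different images $u,v$ under $g$. Name them so that $u_i=1$ and $v_i=0$ for some $i$. For one output neuron $f$, put
\[
\varphi=\Pr\{f(u)=1\},\qquad\pi=\Pr\{f(u)\ne f(v)\},\qquad z=\varphi\sqrt{pn}.
\]
Regularity and Markov's inequality give $\varphi\ge r/(3n)$. We also have $\mu\ge n\pi/2$. Otherwise \eqref{chernoff} would give $0.9\le e^{-n\pi/8}$, so $n\pi<1\le\mu$, a contradiction. If $z\le1$, the theorem follows from $\mu\ge1$. It now suffices to prove $n\pi\ge z/7$ when $z>1$.

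Call a coordinate in $u$ \emph{pivotal} if its weight is $+1$, $f(u)=1$, and changing this weight to $-1$ makes $f(u)=0$. The value $f(v)$ does not depend on the weight of $i$. So whenever the other weights make the sign at $i$ decisive for $f(u)$, one of the two signs gives $f(u)\ne f(v)$. Each sign has probability $p$, and therefore $\pi\ge\Pr\{i\text{ is pivotal}\}$. By symmetry, $|u|\pi$ is at least the expected number of pivotal coordinates.

Condition on the number $\nu\ge1$ of nonzero weights on $u$. Let $X$ be the number of positive ones, and let $l=\lfloor C\nu\rfloor+1>\nu/2$. The neuron fires when $X\ge l$, and the number of pivotal coordinates is $l\,\one[X=l]$. The telescoping identity $l\binom\nu l=\sum_{j\ge l}(2j-\nu)\binom\nu j$ gives
\[
l\Pr\{X=l\}=\E\big[(2X-\nu)\one[X\ge l]\big]\ge\Pr\{X\ge l\}\;\E[2X-\nu\mid2X>\nu].
\]
By symmetry the last expectation is at least $\E|2X-\nu|$. This is at least $\sqrt{\nu/3}$ by H\"older's inequality, since $2X-\nu$ has second moment $\nu$ and fourth moment at most $3\nu^2$. Hence
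\begin{equation}\label{pivot}
|u|\,\pi\ge\E\big[f(u)\sqrt{\nu/3}\big].
\end{equation}
If $\varphi\ge2e^{-p|u|/4}$, then $\Pr\{\nu\le p|u|\}\le\varphi/2$ by \eqref{chernoff}. Then \eqref{pivot} gives $|u|\pi\ge\frac\varphi2\sqrt{p|u|/3}$, and $|u|\le n$ yields $n\pi\ge z/\sqrt{12}$. Otherwise $p|u|<4\ln(2/\varphi)\le4/\varphi$. Firing requires $\nu\ge1$, so \eqref{pivot} gives $|u|\pi\ge\varphi/\sqrt3$, and $n\pi\ge z^2/(4\sqrt3)$. In both cases $n\pi\ge z/7$.
\end{proof}

\subsection*{Proof of Theorem~\ref{upper}}
\begin{proof}
As in the Singleton bound, label each output by the first $k$ elements of its support, or by the whole support if it is smaller. There are at most $\sum_{j\le k}\binom nj\le Q:=(en/k)^k$ labels. Two outputs of weight at most $(1+\delta)r$ with the same label are either equal or at distance at most $2(1+\delta)r-2k\le br$. So stability and orthogonality force the members of an admissible set to receive distinct labels.

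Draw $K'=\lceil2\sqrt Q\rceil$ independent uniform inputs. By Hoeffding's inequality they fail to be distinct and admissible with probability at most $9Qe^{-c'n}$, where $c'=2(\frac12-\max(a,\kappa))^2$. Since $k\le2r\le n$, we have $Q\le(en/(2r))^{2r}$, so this probability is $o(1)$ if $\alpha_1$ is small enough. If $K\ge K'$ for infinitely many $n$, the labels are therefore distinct with probability $1-o(1)$ along those $n$.

For every fixed $h$, however, the labels are i.i.d. By Maclaurin's inequality, the probability that they are distinct is largest when their distribution is uniform. It is thus at most $\exp\{-K'(K'-1)/(2Q)\}\le1/e$, a contradiction. Hence $K\le K'-1\le2\sqrt Q$ for large $n$.

Finally, $k\ln(er/k)\le r$, so $\ln Q\le k\ln(n/r)+r$. This gives \eqref{rate}.
\end{proof}

\subsection*{Proof of Theorem~\ref{columnar}}
We prove the three lemmas first.

\begin{proof}[Proof of Lemma~\ref{winner}]
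If $x$ misses the window, all hidden neurons of the column are silent, and so are its outputs. Otherwise the firing neurons of ladder $\ell$ are exactly $0,\dots,t_\ell$, because $C_t$ increases with $t$. The signed input to output $j$ telescopes to $\sum_{\ell=1}^Lc_\ell(t_\ell)-(L-1)$. This is positive exactly when $\chi_\ell(t_\ell)=j_\ell$ for all $\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{windows}]
A window serves at most $2\lambda$ columns. If the conclusion fails, some $t=\lceil\varepsilon r/(2\lambda)\rceil$ windows together contain fewer than $\zeta tD/2$ elements of $Z$. The union of $t$ specified windows is a uniformly random set of size $tD\ge\varepsilon rq/2\ge\varepsilon n/4$. By \eqref{chernoff}, it contains so few elements with probability at most $e^{-\zeta\varepsilon n/32}$. The number of choices of windows is at most $2^N\le e^{n/D}\le e^{\zeta\varepsilon n/64}$.
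\end{proof}

\begin{proof}[Proof of Lemma~\ref{separate}]
Given the windows, all ladders are independent, and hence so are the columns. Consider one ladder of a good column with window $I$. Exchanging $x$ and $y$ if necessary, assume that $d=|(x\setminus y)\cap I|\ge aD/4$. Put $\nu=|x\cap I|$, so that $d\le\nu\le D$. Let $R(x)$ be the fraction of positions in $x\cap I$ with sign $+1$, and define $R(y)$ likewise. Then $\nu R(x)$ is binomial with parameters $\nu$ and $\frac12$, and neuron $t\ge1$ fires on $x$ exactly when $R(x)>C_t$.

The thresholds are the points of a uniformly shifted grid of spacing $\Delta$ that lie in
\[
J=\big(\tfrac12-\tfrac12M\Delta,\ \tfrac12+\tfrac12M\Delta\big).
\]
The levels of $x$ and $y$ differ if a threshold lies strictly between $R(x)$ and $R(y)$. Given that the levels differ, their colours differ with probability $\frac12$.

Condition on the signs outside $x\setminus y$. This fixes $R(y)$, and $\nu R(x)$ becomes a constant plus a binomial variable with parameters $d$ and $\frac12$. Its atoms have probability at most $1/\sqrt d$. Hence for every $\varepsilon>0$,
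\begin{equation}\label{anti}
\Pr\{|R(x)-R(y)|\le\varepsilon\}\le\frac{2\varepsilon\nu+1}{\sqrt d}\le\frac{4\varepsilon\sqrt D+2/\sqrt D}{\sqrt a}.
\end{equation}

(i) We claim that the levels agree with probability at most $\eta=8/\sqrt{aM}$. We may assume $aM\ge64$. Chebyshev's inequality gives
\[
\Pr\{|R(x)-\tfrac12|>M\Delta/4\}\le\frac{4D}{\nu M}\le\frac{16}{aM}\le\frac2{\sqrt{aM}} .
\]
By \eqref{anti} and $D\ge M$, we have $|R(x)-R(y)|\le\Delta$ with probability at most $6/\sqrt{aM}$. Outside these two events, the open interval between $R(x)$ and $R(y)$ meets $J$ in length greater than $\Delta$, since $M>4$. It therefore contains a threshold, which proves the claim. All $L$ colours agree with probability at most $(\frac{1+\eta}2)^L\le\frac2qe^{\eta L}$.

(ii) Put $u=\nu/(4\sqrt D)$, so that $1\le u\le\sqrt\nu$. By Chebyshev's inequality, $\nu R(x)$ lies within $\sqrt\nu$ of $\nu/2$ with probability at least $\frac34$. That range contains at most $3\sqrt\nu$ integers. At least $u$ of them lie within $u$ of $\nu/2$, and these are the most likely ones. Thus
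\[
\Pr\Big\{|R(x)-\tfrac12|\le\frac1{4\sqrt D}\Big\}\ge\frac u{4\sqrt\nu}\ge\frac{\sqrt a}{32}.
\]
For $\varepsilon=a/(512\sqrt D)$, the bound \eqref{anti} is at most $\sqrt a/64$. The half-length of $J$ is at least $1/(2\sqrt D)$. So with probability at least $\sqrt a/64$ over the signs, a subinterval of $J$ of length $\varepsilon$ lies between $R(x)$ and $R(y)$. The shift puts a threshold in it with probability $\min(1,\varepsilon/\Delta)\ge a/512$. The colours in this ladder therefore differ with probability at least $\frac12\cdot\frac{\sqrt a}{64}\cdot\frac a{512}=2^{-16}a^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{columnar}]
\textbf{Stability.} By Lemma~\ref{winner}, $|h(x)|$ is the number of columns whose window meets $x$. Thus $|h(x)|\le r$, and (i) follows from Lemma~\ref{windows} with $Z=x$, $\zeta=\kappa$ and $\varepsilon=\delta$.

\textbf{Continuity.} An input lies in at most one window, so flipping it affects at most $G$ columns. Each has at most one active output before and after the flip. Hence at most $2G$ outputs change, and the triangle inequality gives the bound for all pairs.

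\textbf{Orthogonality.} Let $0<\varepsilon\le1$ and $D\ge64/(\rho\varepsilon)$. Apply Lemma~\ref{windows} to $x$ and $y$ with $\zeta=\kappa$, and to their symmetric difference with $\zeta=a$. Except with probability $3e^{-\rho\varepsilon n/64}$, fewer than $3\varepsilon r$ columns fail to be good. Condition on such a choice of windows. Each separating column contributes $2$ to $d_H(h(x),h(y))$.

For (ii), take $\varepsilon=\frac16$. At least $r/2$ columns are good, so by Lemma~\ref{separate}(ii) the expected number of separating columns is at least $b_0r$. By \eqref{chernoff}, their number exceeds $b_0r/2$ except with probability $e^{-b_0r/8}$.

For (iii), choose $q_0\ge4$ so that every $q\ge q_0$ satisfies
\begin{equation}\label{q0}
q\ge64\ln^2q/\rho\qquad\text{and}\qquad8L/\sqrt{aM}\le\ln(3/2).
\end{equation}
This is possible because $M\ge q/(3L)$. Take $\varepsilon=1/\ln q$ and put $\beta=1-b/2$. Since $n\ge rq$, the exceptional probability above is at most $3q^{-r}$. By Lemma~\ref{separate}(i), a good column fails to separate with probability at most $3/q$.

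If $d_H(h(x),h(y))\le br$, at most $(1-\beta)r$ columns separate, so at least $(\beta-3\varepsilon)r$ good columns do not. For $\beta>3\varepsilon$, a union bound over sets of columns shows that this has probability at most
\[
2^r(3/q)^{(\beta-3\varepsilon)r}\le(6e^3)^rq^{-\beta r}.
\]
For $\beta\le3\varepsilon$ the right side exceeds $1$, so it is still a valid bound. Finally, $(6e^3)^r+3\le e^{5r}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{main}]
For (a), take $\lambda=\lceil(256/\rho)^2+64/(\kappa\delta)\rceil$. The error probabilities in Theorem~\ref{columnar}(i) and (ii) are $e^{-\Omega(r)}$, and \eqref{union} applies. For (b), \eqref{q0} gives $\delta\le1/\ln q\le1$, and $64/(\kappa\delta)=q/\ln q\le D$. Part (i) of the theorem gives $\varepsilon_1\le q^{-r}$, and part (iii) gives $K^2\varepsilon_2\le e^{-r}$. So \eqref{union} holds.
\end{proof}

\subsection*{Proof of Theorem~\ref{mirrored}}
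\begin{proof}[Proof of Lemma~\ref{decode}]
Consider one hidden neuron, with weights $(w_i)_{i\in I}$ and state $g=g(y)$. Put
\[
Y_i=(1-2y_i)(w_i-\theta|w_i|),\qquad Y=\sum_{i\in F}Y_i .
\]
If all of $F$ is misread, then the sum of $gY$ over the $m$ independent hidden neurons is nonnegative. We bound first the mean and then an exponential moment of $gY$.

Suppose $y_i=0$. Then $w_i$ is independent of $g$, and $\E[gY_i]=-2p\theta\Pr\{g=1\}$. The neuron has a synapse from $y\cap I$ with probability at least $1-1/e\ge\frac12$. Given this, it fires with probability at least $\frac14$, by symmetry and because a tie has probability at most $\frac12$. So $\E[gY_i]\le-p\theta/4$.

Suppose $y_i=1$, and let $Z=\sum_{i'\in I\setminus\{i\}}w_{i'}y_{i'}$. Then $\E[gw_i]=p\Pr\{Z\in\{0,1\}\}$. Given that $Z$ has $\nu$ nonzero terms, this last probability is $2^{-\nu}\binom\nu{\lfloor\nu/2\rfloor}\ge(2\nu+2)^{-1/2}$. Since $\E\nu\le2ps$ and $ps\ge1$, Jensen's inequality gives $\E[gw_i]\ge p/\sqrt{6ps}\ge4p\theta$. Also $\E[g|w_i|]\le2p$, so $\E[gY_i]\le-2p\theta$.

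Put $\tau=\theta/32$ and $v=\theta^2p|F|=|F|/(100s)\le1/100$. The two cases give $\tau\E[gY]\le-v/128$. The $Y_i$ are independent, with $|\E Y_i|=2p\theta$, $\E Y_i^2\le3p$ and $|\tau Y_i|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain $\E e^{\tau Y}\le e^{A+B}$, where
\[
A=\tau\E Y,\qquad|A|\le v/16,\qquad B=3\tau^2p|F|=3v/1024 .
\]
The function $\psi(z)=e^z-1-z$ is nonnegative and vanishes at $0$. As $g\in\{0,1\}$,
\[
\E\psi(\tau gY)\le\E\psi(\tau Y)\le e^{A+B}-1-A\le B+(A+B)^2\le\frac{3v}{1024}+\frac v{22500}.
\]
Hence
\[
\E e^{\tau gY}\le1-\frac v{128}+\frac{3v}{1024}+\frac v{22500}\le e^{-v/250}.
\]
By Markov's inequality, the probability in the lemma is at most $e^{-mv/250}=e^{-T|F|/25000}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mirrored}]
The output depends only on the restriction of the input to $I$. Fix $x$ with $|x|>\kappa n$. By \eqref{chernoff}, $|x\cap I|\ge\kappa s/2$ except with probability $e^{-\kappa s/8}$. Condition on such an $I$.

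Call $x$ \emph{safe} if, for every integer $0\le t\le\kappa s/4$, every $y$ that differs from $x$ in exactly $t$ positions of $I$ has fewer than $k+t$ misread coordinates. Such a $y$ has $|y\cap I|\ge\kappa s/4$, so Lemma~\ref{decode} applies to it. There are at most $s^t$ restrictions of $y$ and at most $s^{k+t}$ sets $F$ of size $k+t$. Since $s^2\le e^{T/50000}$, the probability that $x$ is not safe is at most
\[
\sum_{t\ge0}s^{2(k+t)}e^{-T(k+t)/25000}\le\sum_{t\ge0}e^{-T(k+t)/50000}\le2e^{-Tk/50000}.
\]
We check the three requirements for safe items. Write $G'=\lceil r/s\rceil$, so that $G'\le2r/s$.

\textbf{Stability.} Every pair has at most one active neuron, and exactly one unless its owner is misread. Hence $r-G'(k-1)\le|h(x)|\le r$.

\textbf{Continuity.} Let $y$ differ from $x$ in $t$ positions of $I$. If $t=0$, the outputs agree. If $1\le t\le\kappa s/4$, the pairs owned by $i$ can change only if $x_i\ne y_i$, or $i$ is misread at $x$, or $i$ is misread at $y$. The number of such $i$ is at most $t+(k-1)+(k+t-1)\le2kt$. So $d_H(h(x),h(y))\le4G'kt$. If $t>\kappa s/4$, then $d_H(h(x),h(y))\le2r\le2G's\le8G't/\kappa$. In every case the distance is at most $\mu t\le\mu\,d_H(x,y)$.

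\textbf{Orthogonality.} If $d_H(x,y)>an$, then $x$ and $y$ differ in at least $as/2$ positions of $I$, except with probability $e^{-as/8}$. If both are safe, at most $2(k-1)<as/4$ of these positions are misread at either. Each of the others contributes at least $2\lfloor r/s\rfloor\ge r/s$ to the output distance, which therefore exceeds $ar/4$.

For a set of $K$ items, the total probability of failure is at most
\[
K\big(e^{-\kappa s/8}+2e^{-Tk/50000}\big)+K^2e^{-as/8},
\]
and this tends to $0$ for the stated $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{dense}]
Apply Theorem~\ref{mirrored} with the following choices, taking $c$ small enough. For (a), take $m=n$, $s=\lfloor n/(10^5\ln n)\rfloor$ and $k=\lceil\ln(Kn)/\ln n\rceil$. Then $\lceil r/s\rceil=O(\log n)$ and $k/s\to0$. For (b), take $s=r$, $k=1$ and $m=\lceil10^5r\ln(Kn)\rceil$. For (c), take $s=r$, $k=1$ and $m=n$.
\end{proof}

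\end{document}
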